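# Communication Steps with Indivisible Tuples and Arbitrary Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds $p$ servers need to evaluate a join on a matching database of size $n$, when each server receives $O(n/p^{1-\varepsilon})$ tuples per round. Earlier logarithmic lower bounds limit the information that may be used to route a tuple. In our model tuples are indivisible, but routing is arbitrary, and the servers may also broadcast $o(n\log n)$ arbitrary bits.

For $\varepsilon<1/2$ we prove that a tree-like query of diameter $D$ takes exactly $1+\lceil\log_3(D/2)\rceil$ rounds in this model, and we determine the rounds of every connected query up to one. We also prove that distinguishing one cycle from two cycles takes $\Omega(\log p)$ rounds. These bounds hold for large $p$ and for $n$ sufficiently large in terms of $p$. For $\varepsilon=0$, the query bounds and a superconstant bound for cycles hold whenever $p=\omega(1)$ and $p=n^{o(1)}$.

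When $p^{1-\varepsilon}\log p=O(\log n)$, our algorithm runs in the standard MPC model and, for every $\varepsilon<1$, beats the tuple-based round lower bound of Beame, Koutris and Suciu. That bound therefore does not extend to unrestricted algorithms.

## 1 Introduction

A parallel database evaluates a join by alternating local work with global shuffles. One wants few shuffles, and one wants each server to receive little data. Beame, Koutris and Suciu [4] introduced the Massively Parallel Communication (MPC) model to study this tradeoff. In $\mathrm{MPC}(\varepsilon)$, each of $p$ servers may receive, per round, an $O(1/p^{1-\varepsilon})$ fraction of the input size.

For one round, they found the best $\varepsilon$ for every connected query on matching databases, with no assumption on the messages. For several rounds they had to restrict how data is routed. We ask what the tradeoff becomes without that restriction.

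**Restricted multi-round models.** The *tuple-based* model of [4, 5] allows any first round. After that, only join tuples are sent. A server routes a join tuple using only the tuple itself and its own first-round messages from the relations that occur in the tuple. In this model the chain query

$$L_k=S_1(x_0,x_1),\,S_2(x_1,x_2),\dots,S_k(x_{k-1},x_k)$$

takes exactly $\lceil\log_{k_\varepsilon}k\rceil$ rounds, where $k_\varepsilon=2\lfloor 1/(1-\varepsilon)\rfloor$.

Im and Moseley [11] proved an $\Omega(\log n)$ bound for distinguishing one cycle from two. They assume that each path is routed according to its own contents and history, and that the algorithm must assemble a long path before it answers.

Such rules exclude sorting, routing by global statistics, and choosing a hash function after looking at the data. Bounds that permit these operations are of other kinds. Counting arguments bound the load regardless of the number of rounds [12]. The polynomial method gives $\Omega(\log_s n)$ rounds for memory $s$ [6, 15], which is a constant at the loads considered here. With enough servers, an unrestricted superconstant bound for a problem in $\mathrm P$ would separate $\mathrm{NC}^1$ from $\mathrm P$ [15].

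**Towards arbitrary routing.** The routing rule changes the answer. A footnote in [4] notes that $n$ bits can be broadcast when $p\le\log n$, which is why unary relations are excluded from the one-round bound. The same slack can be used on binary relations.

Consider $L_6$ with $\varepsilon=0$. In round 1, hash $S_1,S_2$ on $x_1$, hash $S_3,S_4$ on $x_3$, and hash $S_5,S_6$ on $x_5$. At the same time, broadcast for each value of $x_2$ and of $x_4$ the hash of the matching value of $x_3$. These tables take $O(n\log p)$ bits. In round 2, all three pieces of an answer can be sent to the server responsible for its $x_3$. A tuple-based algorithm needs three rounds.

It is argued in [4] that some routing rule is unavoidable, because the choice of tuples can itself encode a message. We measure this channel instead of closing it. Choosing which tuples go where conveys $O(\log p)$ bits per tuple sent, whereas a tuple has $\Theta(\log n)$ bits. We show that this gap suffices for a lower bound.

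**Our model and results.** In a *forwarding algorithm*, servers send one another sets of input tuples and post *control bits* on a public board. Every decision may depend on everything the server has seen. The *load* is the number of tuples a server receives in a round. Apart from the limit on control bits, this is the indivisibility assumption of external-memory lower bounds [2].

The *reach* of a query, defined in Section 2.1, is a variant of its radius.

**Theorem 1.1.** *Fix $\varepsilon\in[0,1)$ and $r\ge1$. Let $q$ be $L_k$ with $k\le k_\varepsilon(k_\varepsilon+1)^{r-1}$, or a connected query with $\mathrm{reach}(q)\le(k_\varepsilon+1)^{r-1}$. For $2\le p\le n$, a deterministic forwarding algorithm computes $q$ on all matching databases in $r$ rounds, with load $O(n/p^{1-\varepsilon})$ and $O(n\log p)$ control bits. If $p^{1-\varepsilon}\log p=O(\log n)$, it is an $\mathrm{MPC}(\varepsilon)$ algorithm.*

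For $\varepsilon<1/2$ we have $k_\varepsilon+1=3$. Our main result is that nothing better is possible, whatever the routing and the control bits are used for.

**Theorem 1.2.** *Fix $\varepsilon<1/2$, $c\ge 1$, $r\ge1$ and a connected query $q$ with $\mathrm{diam}(q)>2\cdot3^{r-1}$. There is a $p_0$ with the following properties.*

*(a) For every $p\ge p_0$ there is an $\eta>0$ such that, for all large $n$, every randomized $r$-round forwarding algorithm for $q$ with load $cn/p^{1-\varepsilon}$ and $\eta n\log n$ control bits fails on some matching database with probability $1-2^{-\Omega(n)}$.*

*(b) If $\varepsilon=0$, a single $\eta>0$ works for all $p$ with $p_0\le p\le n^\eta$.*

In these regimes a tree-like query thus takes exactly $1+\lceil\log_3(\mathrm{diam}(q)/2)\rceil$ rounds. Any connected query takes this number or one more.

The method also applies when the answer is a single bit. Here we let a server send a path of any length at unit cost, as in [11].

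**Theorem 1.3.** *Fix $\varepsilon<1/2$ and $c\ge1$. Consider forwarding algorithms with load $cN/p^{1-\varepsilon}$ and $\eta N\log N$ control bits that distinguish, with error at most $1/3$, a cycle on $N$ vertices from two cycles on $N/2$ vertices each.*

*(a) For every $p$ there is an $\eta>0$ such that, for all large even $N$, they need at least $\frac{1-2\varepsilon}{7}\log_3p-O_c(1)$ rounds.*

*(b) If $\varepsilon=0$, then for every $r$ there are $p_0$ and $\eta>0$ such that, for all large even $N$ and all $p_0\le p\le N^\eta$, they need more than $r$ rounds.*

The usual randomized path contraction takes $O(\log p)$ rounds in this model, so (a) has the right order. The control budget also has the right order. With $O(n\log n)$ bits the whole input fits on the board, and even as private messages that many bits cover every constant-round $\mathrm{MPC}(0)$ algorithm.

These are lower bounds for a restricted model, and they do not settle the one-versus-two-cycles conjecture. They are formally incomparable with the earlier ones: [4] allows a coded first round and every $\varepsilon<1$, and [11] obtains $\Omega(\log n)$ rounds with polynomially many servers. To our knowledge, they are the first growing round bounds at these loads that place no condition on routing.

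**Related work in communication complexity.** Evaluating $L_k$ is a form of pointer chasing [14]. Sending a few bits of every pointer, as our algorithm does, goes back to Damm, Jukna and Sgall [7].

The closest lower bound is due to Zhang [16]. He composes inner product with pointer chasing, and deduces that two-party connectivity needs $\Omega(N\log N)$ bits in any constant number of rounds. The counting problem in Section 4 is a modulo-3 relative of his. Two-party arguments rely on a fixed division of the input. Here the servers hold overlapping parts, which the algorithm chooses anew in each round, and the tuples it moves may exceed the input in total size.

Our decomposition lemma adapts the density-restoring partition of Göös, Pitassi and Watson [9]; see [13] for a use of this method in pointer chasing. We fix the images of whole sets where they fix coordinates. The graph in Section 4.2 combines Barrington's commutators [3] with the idea, from Elkin et al. [8], of reducing a count modulo 3 to Hamiltonicity.

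## 2 Preliminaries

Logarithms are to base 2 unless another base is shown.

### 2.1 Conjunctive Queries

Queries are fixed, full, connected and free of self-joins. The variables within an atom are distinct, and there are at least two of them. In a *matching database*, each relation has $n$ tuples and each column is a permutation of $[n]$. An algorithm computes $q$ if the union of the servers' outputs is exactly the set of answers.

Two variables are adjacent if they share an atom. This defines a distance $d$ and the diameter $\mathrm{diam}(q)$. Put

$$\mathrm{reach}(q)=\min_x\ \max_{S}\ \Big(1+\min_{y\in\mathrm{vars}(S)}d(x,y)\Big),$$

where $S$ ranges over atoms. Clearly $\mathrm{diam}(q)/2\le\mathrm{reach}(q)\le\mathrm{diam}(q)+1$.

A query is *tree-like* if its variable–atom incidence graph is a tree. This tree has diameter $2\,\mathrm{diam}(q)$ and its leaves are variables. Taking $x$ to be its center, or a neighbor of the center if that is an atom, gives $\mathrm{reach}(q)=\lceil\mathrm{diam}(q)/2\rceil$. These facts justify the sentences after Theorem 1.2.

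### 2.2 The Forwarding Model

There are $p$ *workers*. As in [4], each relation starts on its own *input server*; we let the input servers take part in every round. A server *holds* the tuples it started with and those it has received. In each round all servers act simultaneously. Each may

1. send to each worker an unordered set of input tuples that it holds, and
2. post a bit string on the board.

These actions and the final outputs are arbitrary functions of shared random bits, the board, and all sets the server has received, with their senders and rounds. The *cost* of a set is its size. The load bounds the total cost of the sets that one worker receives in one round. The number of control bits is the total length of all posted strings. An execution that exceeds either bound counts as a failure.

A join tuple can be sent as the set of its base tuples, at a constant factor in load. A private bit message can be posted together with its address.

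For the cycle problem, the tuples are the edges. They start on the workers, divided evenly in an arbitrary way. The cost of a set of edges is its *number of connected components*. At least one worker must output an answer, and no worker may output a wrong one.

When $\varepsilon=0$, the number of workers can be made constant.

**Lemma 2.1.** *Fix the problem and constants $r,c,p_0$. An $r$-round forwarding algorithm with $p_0\le p\le n$ workers, load $cn/p$ and $B$ control bits can be simulated in $r$ rounds by $p_0$ workers, with load $2cn/p_0$ and $2B+O(n\log p)$ control bits. For graphs, $n$ is the number of vertices, and the initial owner of an edge is assumed to be a known function of the edge.*

*Proof.* Divide the workers into $p_0$ groups of size at most $2p/p_0$, and let one new worker play each group. The original strings are posted in self-delimiting form.

In a round, a group or input server $U$ sends to a group $V$ the union $H$ of all sets that go from $U$ to $V$. The cost of a union is at most the sum of the costs.

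It remains to tell $V$ the individual sets. Both sides list $H$ in a canonical order, which for graphs follows each path or cycle of $H$ consecutively. A set of cost $m$ is a union of at most $2m$ intervals of this list, so at most $4m$ boundary positions determine it. Then $U$ posts the set of all triples (sender, receiver, boundary position). There are at most $4cn$ triples, from a universe of size $O(p^2n)$, so $O(n\log p)$ bits suffice. ∎

### 2.3 Protocols

An instance of $L_k$ consists of *layers* $0,\dots,k$, each a copy of $[n]$, and bijections $\pi_j$ from layer $j-1$ to layer $j$. The tuple $(x,\pi_j(x))$ has *position* $j$, *left end* $x$ and *right end* $\pi_j(x)$. The $n$ answers are called *paths*.

A *protocol* is a deterministic forwarding algorithm on such instances in which routing is public. A forwarded tuple is *free* if its sender is a worker that holds the entire path through it. Otherwise it is *charged* to the receiver. For each receiver and position, a sender must post the set of left ends and the set of right ends of the tuples it forwards, and likewise for the charged ones. It need not post how the ends are paired.

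Let $\Pi_s$ be the board after round $s$, and call $\Pi=\Pi_r$ the *transcript*. For a set $W$ of workers, let $E_W^s$ be the set of tuples that they hold after round $s$. The state of worker $v$ is determined by $\Pi_s$ and $E^s_{\{v\}}$. The set of workers holding a tuple after round $s$ is determined by $\Pi_s$, its position, and either one of its ends. A transcript is *$\mu$-light* if it charges each worker at most $\mu n$ tuples in total.

We say that an input is *derived* from $\pi_1,\dots,\pi_k$ if it consists of $O(n)$ items with names from a fixed list, of the following kind. A name either determines its item outright, or specifies $j$ and $x$ such that the item is a known function of $(x,\pi_j(x))$. The items on any one input server must depend on a single position.

**Lemma 2.2.** *Fix $p,k,r$. A deterministic $r$-round forwarding algorithm with $B$ control bits, run on a derived input stored on input servers, is simulated by an $r$-round protocol with $2^{O(B+n)}$ transcripts. A tuple is forwarded to a worker exactly when an item depending on it is sent to that worker.*

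*Proof.* To send a set of items, post their names, forward the underlying tuples, and post the required sets of ends. This takes $O(n)$ bits, and the receiver can reconstruct the items. Cut off each server's control strings after $B$ bits, which affects only failed executions. ∎

### 2.4 Spread Sets of Bijections

Let $|C|=|D|\le n$. A *cell of order $t$* is a nonempty set of bijections $C\to D$ of the form

$$\Gamma=\{\varphi:\varphi(F_1)=G_1,\dots,\varphi(F_t)=G_t\}.$$

It consists of all bijections that map $P_m$ onto $Q_m$ for every $m$, for some partitions $(P_m)$ of $C$ and $(Q_m)$ of $D$ into at most $2^t$ nonempty *parts*. A nonempty set $Y\subseteq\Gamma$ is *$\gamma$-spread in $\Gamma$* if, for all sets $F\subseteq C$ and $G\subseteq D$,

$$\Pr_{\varphi\in Y}[\varphi(F)=G]\le2^{\gamma n}\Pr_{\varphi\in\Gamma}[\varphi(F)=G].$$

This condition is unchanged when all bijections are inverted.

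**Lemma 2.3.** *Let $\gamma>0$. Every set $X$ of bijections $C\to D$ can be partitioned into pieces and a remainder so that each piece is $\gamma$-spread in a cell with at most $\sqrt n$ parts, and the remainder has size at most $n^{-\gamma n/2}\,|C|!$.*

*Proof.* Let $X'$ be the part of $X$ not yet assigned, and suppose $|X'|>n^{-\gamma n/2}|C|!$. Choose $t$ and a cell $\Gamma$ of order $t$ maximizing

$$2^{-\gamma nt}\,|X'\cap\Gamma|/|\Gamma|.$$

Comparison with the cell of order 0 shows that the maximum exceeds $n^{-\gamma n/2}$. Hence $t<\frac12\log n$. Put $Y=X'\cap\Gamma$.

If $\Gamma'=\Gamma\cap\{\varphi(F)=G\}$ is nonempty, it is a cell of order $t+1$. Maximality gives $|Y\cap\Gamma'|/|\Gamma'|\le2^{\gamma n}|Y|/|\Gamma|$, which is the spread condition. Remove $Y$ and repeat. ∎

We fix one such decomposition, with its cells and a numbering of their parts, for each choice of $\gamma,C,D,X$.

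**Lemma 2.4.** *Let $Y$ be $\delta^2$-spread in a cell with parts $P_m,Q_m$. Fix $F\subseteq C$ and $G\subseteq D$, and put $\alpha_m=|F\cap P_m|/|P_m|$. Then*

$$\Pr_{\varphi\in Y}\Big[\,|\varphi(F)\cap G|>\sum_m\alpha_m|G\cap Q_m|+\delta n\Big]\le2^{-\delta^2n}.$$

*Proof.* For $\varphi$ uniform in the cell, $|\varphi(F)\cap G|$ is a sum of independent hypergeometric variables, with at most $n$ draws in total and mean $\sum_m\alpha_m|G\cap Q_m|$. Hoeffding's inequality, which also holds for sampling without replacement [10], bounds the probability by $\exp(-2\delta^2n)$. The event depends only on $\varphi(F)$, so passing to $Y$ costs a factor of at most $2^{\delta^2n}$. ∎

## 3 Reporting the Answers of a Query

### 3.1 An Algorithm for Multiple Rounds

We arrange the workers in a grid, as in the HyperCube algorithm [1, 4]. Let $t=k_\varepsilon/2$ and $\bar p=\lfloor p^{1/t}\rfloor\ge p^{1-\varepsilon}/2$. Identify $\bar p^{\,t}$ of the workers with $[\bar p]^t$. Fix a coloring $h:[n]\to[\bar p]$ whose classes have size at most $\lceil n/\bar p\rceil$. A worker *serves* a color if that color is one of its coordinates.

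A *walk* $w$ of length $m$ is a sequence $z_0,R_1,z_1,\dots,R_m,z_m$ in which $z_{i-1}$ and $z_i$ are variables of the atom $R_i$. On a matching database, a value $\alpha$ for $z_0$ determines one tuple of each $R_i$ in turn. We call this sequence the *trace* of $w$ from $\alpha$. It ends in a value $\pi_w(\alpha)$ for $z_m$, and $\pi_w$ is a bijection.

**Proposition 3.1.** *Let $d_s=(2t+1)^{s-1}$. With load $O(n/\bar p)$ and $O(n\log p)$ control bits, one can ensure that after each round $s\le r$:*

*(a) every worker knows $h\circ\pi_w$ for every walk $w$ of length at most $d_s$;*

*(b) for each such $w$ and each $\alpha$, every worker serving $h(\alpha)$ holds the trace of $w$ from $\alpha$;*

*(c) every trace of length at most $2td_s$ is held by a single worker, called its owner.*

*Proof.* Property (c) follows from (b). Given a trace of length $m$, take as owner the worker whose $i$-th coordinate is the color of the value reached after $\min\{(2i-1)d_s,m\}$ steps. Apply (b) forwards and backwards from these $t$ values. The owner can recognize its role, since it holds the trace.

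In round $s$ we handle each walk $w$ with $1\le|w|\le d_s$ and each $\alpha$ as follows. One server computes the color $h(\pi_w(\alpha))$ and announces it. It also sends the first tuple of the trace to all workers serving that color.

For $s=1$, this is the server storing that tuple. For $s>1$, write $w=w'w''$ with $|w'|=\min\{|w|,2td_{s-1}\}$, so that $|w''|\le d_{s-1}$. The owner of the trace of $w'$ from $\alpha$ holds the first tuple and knows $\pi_{w'}(\alpha)$. It finds the color by looking this value up in the table $h\circ\pi_{w''}$.

The announcements give (a). For (b), observe that each tuple of a trace from $\alpha$ is the first tuple of a reversed trace, of length at most $d_s$, that ends at $\alpha$.

There are constantly many walks. For each of them a worker receives at most $t\lceil n/\bar p\rceil$ tuples, because $\pi_w$ is a bijection. The values $\alpha$ are divided among at most $p$ announcers. One that is responsible for $n_u$ values lists them by their gaps, with their colors, in $O(n_u\log(2n/n_u)+n_u\log p)$ bits. By concavity, the sum over announcers is $O(n\log p)$. ∎

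*Proof of Theorem 1.1.* Each worker outputs all answers it can form from its tuples. For $L_k$, use (c). Otherwise let $x$ attain the reach. Every tuple of an answer lies on a trace of length at most $d_r$ from the answer's value of $x$, so (b) applies.

In the MPC model, send the control bits to every worker. The load is then $O(n\log n/p^{1-\varepsilon}+n\log p)$ bits, and the hypothesis on $p$ makes the first term dominant. ∎

**Example 3.2.** The five-cycle query has reach 3. It therefore takes at most two rounds in $\mathrm{MPC}(0)$ when $p\log p=O(\log n)$. The algorithm of [4] uses three.

### 3.2 A Lower Bound

From now on $p,k,r$ and real parameters such as $\mu,\delta,\gamma$ are positive constants, and $\pi_1,\dots,\pi_k$ are independent and uniform. Put

$$\Delta=rpk^2\mu^2,\qquad M=(r+1)^p.$$

A statement holds *with overwhelming probability* (w.o.p.) if there are $\eta,\kappa>0$ and $n_0$, depending only on the constants, such that it holds with probability at least $1-2^{-\kappa n}$ for all $n\ge n_0$ and all $r$-round protocols with at most $n^{\eta n}$ transcripts. A conjunction of $2^{O(\sqrt n)}$ such statements, with common constants, again holds w.o.p.

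**Theorem 3.3.** *Let $k>2\cdot3^{r-1}$. W.o.p., if the transcript is $\mu$-light and the workers output only true paths, then they output at most $2\Delta n$ distinct paths.*

We first deduce the main theorem.

*Proof of Theorem 1.2.* Let $k=\mathrm{diam}(q)$. Choose a variable $z_0$ that has another variable at distance $k$, and give each variable $z$ the level $d(z_0,z)$. An atom meets one level or two consecutive levels.

If it meets one level, give it the relation $\{(x,\dots,x):x\in[n]\}$. If it meets levels $j-1$ and $j$, give it one tuple for each $x$, assigning $x$ to its variables of level $j-1$ and $\pi_j(x)$ to the others. This is a derived matching database. By induction on the level, all variables of a level agree in any answer. So the answers correspond exactly to the $n$ paths.

Fix the random bits and apply Lemma 2.2. Executions within the load bound are $\mu$-light for $\mu=rc/p^{1-\varepsilon}$. Then $\Delta=r^3k^2c^2p^{2\varepsilon-1}$, which is below $1/2$ for large $p$. For small enough $\eta$, Theorem 3.3 bounds the success probability by $2^{-\kappa n}$. Averaging over the random bits proves (a).

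For (b), choose $p_0$ as in (a) with $2c$ in place of $c$. Lemma 2.1 reduces the number of workers to $p_0$, using $O(\eta n\log n)$ control bits when $p\le n^\eta$. ∎

The proof of Theorem 3.3 works backwards through the rounds. We show that a set of values in one layer cannot be correlated, along the paths, with a set in a distant layer. To remove a round, we rewire tuples of one relation without changing the transcript. The structure that survives is known to the servers that held those tuples one round earlier, and they could see only a short way along most of the paths.

#### 3.2.1 Rewiring One Relation

The *history* of a tuple up to round $s$ is the sequence $\theta=(U_1,\dots,U_s)$, where $U_i$ is the set of workers holding it after round $i$. Put $U_0=\emptyset$. These sets increase, so there are at most $M$ histories.

Fix a position $j$, a round $s\ge1$ and a history $\theta$. The tuples with this position and history form a *class*. Let $C$ and $D$ be its sets of left and right ends. Both are determined by $\Pi_s$.

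For a bijection $\varphi:C\to D$, let $I[\varphi]$ be the input $I$ with $\pi_j|_C$ replaced by $\varphi$. Let $X$ be the set of $\varphi$ for which $I[\varphi]$ has the same $\Pi_s$ as $I$. The inputs $I[\varphi]$ with $\varphi\in X$ form the *block* of $I$. Blocks partition the inputs, and $C,D,X$ are constant on each block. Lemma 2.3 splits each block into pieces and a remainder.

**Lemma 3.4.** *(a) The sets $C,D,X$ are determined by $\Pi_{s-1}$, $\pi_j$ and $E^{s-1}_{U_{s-1}}$. Hence so are the piece containing the input, if there is one, and the parts of its cell.*

*(b) Consider a second class, at a position $j'\ne j$, with history $(U'_1,\dots,U'_s)$ and set $X'$. If $U_{s-1}\cap U'_{s-1}=\emptyset$, then rewiring the two classes by $\varphi$ and $\varphi'$ preserves $\Pi_s$ exactly when $(\varphi,\varphi')\in X\times X'$.*

*(c) W.o.p. the input lies in a piece.*

*Proof.* By induction on rounds, an input produces a given $\Pi_s$ exactly when the following holds for each server and each $i\le s$. Given $\Pi_{i-1}$ and the tuples that $\Pi_{i-1}$ assigns to it by their left ends, the server posts its recorded message of round $i$.

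Only the conditions for input server $j$ and the workers in $U_{s-1}$ involve $\varphi$. In (b), no condition involves both $\varphi$ and $\varphi'$, which proves that part.

For (a), $\Pi_{s-1}$ and $\pi_j$ determine which tuples at position $j$ have history $(U_1,\dots,U_{s-1})$. Only input server $j$ and the workers in $U_{s-1}$ can forward them in round $s$. The given data determine all messages of these servers up to round $s$, and hence $C$ and $D$. The same data suffice to check these servers' conditions for every $\varphi$.

For (c), fix a value of $\Pi_s$, and thus $C$ and $D$. Group the inputs satisfying $\pi_j(C)=D$ into sets of $|C|!$ inputs that differ only on $C$. Each group contains at most one block with this value of $\Pi_s$. Its remainder is at most an $n^{-\gamma n/2}$ fraction of the group. Summing over the values of $\Pi_s$ bounds the probability by $n^{\eta n-\gamma n/2}$. Take $\eta\le\gamma/4$. ∎

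#### 3.2.2 Bounding Correlations Between Layers

Put $d_0=0$ and $\ell_0=1$. For $s\ge1$, put $d_s=3^{s-1}$ and $\ell_s=2d_s$. Then

$$d_s=d_{s-1}+\ell_{s-1}\qquad(s\ge1).$$

The *segment* $(a,b]$ of a path consists of its tuples at positions $a+1,\dots,b$. A segment or path is *$s$-tame* if, for each $1\le i\le s$, no worker holds after round $i$ two of its tuples whose positions differ by at least $\ell_i$. For $s\le0$ there is no condition.

A *left test of type $(a,s,W)$* is a subset $F$ of layer $a$ that is a function of $\Pi_s$, $E_W^s$ and $\pi_1,\dots,\pi_a$. A *right test of type $(b,s',W')$* is a subset $G$ of layer $b$ that is a function of $\Pi_{s'}$, $E_{W'}^{s'}$ and $\pi_{b+1},\dots,\pi_k$. Here $W$ and $W'$ are fixed sets of workers.

A path *links* these tests if it passes through $F$ and $G$, and its segment $(a,b]$ is $(\max\{s,s'\}-1)$-tame and contains no tuple of $E_W^s\cup E_{W'}^{s'}$.

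**Lemma 3.5.** *Let $\delta>0$ and $b-a>d_s+d_{s'}$. For any tests $F,G$ of these types, w.o.p. at most $|F||G|/n+\delta n$ paths link them. The constants do not depend on the tests.*

*Proof.* We use induction on $s+s'$, for all $\delta$ at once.

If $s=s'=0$, condition on all relations except $\pi_{a+1}$. This fixes $F$, and it fixes the preimage of $G$ in layer $a+1$. The bijection $\pi_{a+1}$ is uniform, so Lemma 2.4 applies to the cell of order 0.

Otherwise, reversing the layers if necessary, assume $s\ge s'$ and $s\ge1$. Put $j=a+1$ and $\delta'=\delta/(2M)$, and decompose with $\gamma=\delta'^2$.

Classify the linking paths by the history $\theta=(U_1,\dots,U_s)$ of their tuple at position $j$. Only histories with $U_s\cap W=\emptyset$ and $U_{s'}\cap W'=\emptyset$ can occur. Fix such a $\theta$. Let $C,D$ be the ends of its class, and let $N_\theta$ be the number of linking paths through the class. We show that w.o.p.

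$$N_\theta\le|F\cap C|\,|G|/n+2\delta'n.\tag{1}$$

The sets $C$ are disjoint for different histories, so summing (1) proves the lemma.

*Averaging over a piece.* On a block of this class, $\Pi_s$, $E_W^s$, $E_{W'}^{s'}$ and all relations other than $\pi_j$ are constant. So $F$ and $G$ are constant.

Let $G_\theta\subseteq D$ be the set of $y$ whose path meets all the conditions for linking, except possibly that of passing through $F$. This set is also constant on the block. Indeed, the right ends of the tuples in the segment $(a,b]$ depend only on $y$ and $\pi_{j+1},\dots,\pi_b$. Together with $\Pi_s$, they determine who holds these tuples.

We have $N_\theta=|\pi_j(F\cap C)\cap G_\theta|$. By Lemma 3.4(c), w.o.p. the input lies in a piece. Let $P_m,Q_m$ be the parts of its cell, and put $\alpha_m=|F\cap P_m|/|P_m|$. Conditioned on the piece, the input is uniform in it. Lemma 2.4 therefore gives, w.o.p.,

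$$N_\theta\le\sum_m\alpha_m|G_\theta\cap Q_m|+\delta'n.\tag{2}$$

*Going back one round.* Put $a'=a+\ell_{s-1}$ and $U=U_{s-1}$. Then $j\le a'$ and $b-a'>d_{s-1}+d_{s'}$.

For a fixed set $\Lambda\subseteq\{1,\dots,\lfloor\sqrt n\rfloor\}$, let $Q_\Lambda=\bigcup_{m\in\Lambda}Q_m$. Missing parts are taken to be empty, and so are all parts when the input is in the remainder. Let $F_\Lambda$ be the image of $Q_\Lambda$ in layer $a'$. By Lemma 3.4(a), $F_\Lambda$ is a left test of type $(a',s-1,U)$.

Every path through $G_\theta\cap Q_\Lambda$ links $F_\Lambda$ and $G$. The tameness condition and the condition on $W'$ are inherited from the longer segment. For the condition on $U$, note that each worker in $U$ holds the path's tuple at position $j$ after round $s-1$. By $(s-1)$-tameness, it then holds none of the path's tuples at positions $j+\ell_{s-1}=a'+1,\dots,b$. When $s=1$, the set $U$ is empty.

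Apply the induction hypothesis to each of the at most $2^{\sqrt n}$ tests $F_\Lambda$. W.o.p., for all $\Lambda$ simultaneously,

$$|G_\theta\cap Q_\Lambda|\le|Q_\Lambda|\,|G|/n+\delta'n.\tag{3}$$

For $\tau\in[0,1]$ let $\Lambda(\tau)=\{m:\alpha_m>\tau\}$. Then

$$\int_0^1|Q_{\Lambda(\tau)}|\,d\tau=\sum_m\alpha_m|Q_m|=|F\cap C|.$$

Integrating (3) over $\tau$ gives

$$\sum_m\alpha_m|G_\theta\cap Q_m|\le|F\cap C|\,|G|/n+\delta'n.$$

Together with (2), this proves (1). ∎

#### 3.2.3 Proof of Theorem 3.3

**Proposition 3.6.** *For any $k$, w.o.p., if the transcript is $\mu$-light then all but $\Delta n$ paths are $r$-tame.*

*Proof.* Consider a path that is $(s-1)$-tame but not $s$-tame. After round $s$, some worker $v$ holds its tuples at positions $i<j$ with $j-i\ge\ell_s$. No worker held both tuples after round $s-1$, so both were charged to $v$.

Let $F$ be the set of left ends of the tuples at position $i$ charged to $v$ up to round $s$. Let $G$ be the corresponding set of right ends at position $j$. These are tests of types $(i-1,s,\emptyset)$ and $(j,s,\emptyset)$, and the path links them.

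We have $j-(i-1)>2d_s$, and lightness gives $|F|,|G|\le\mu n$. Lemma 3.5 with $\delta=\mu^2$ bounds the number of such paths by $2\mu^2n$. There are at most $rpk^2/2$ choices of $(s,v,i,j)$. ∎

*Proof of Theorem 3.3.* We may assume $\mu<1$. Since $k-1\ge\ell_r$, a path held entirely by one worker is not $r$-tame. By Proposition 3.6 there are at most $\Delta n$ such paths. It remains to count the paths output by a worker that does not hold all their tuples.

Fix a worker $v$, a position $j$ and a value of the transcript. Let $K$ be the set of left ends at position $j$ that this transcript assigns to $v$. Condition on $\pi_j|_K$ and on the other relations, but not on the transcript occurring. The output that $v$ would produce under this transcript is now fixed.

Suppose this output specifies $\pi_j$ at $z=\lceil\mu^2n\rceil$ points outside $K$. All these values are correct with probability at most

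$$\frac{(n-|K|-z)!}{(n-|K|)!}\le\frac1{z!}=n^{-\mu^2n+o(n)}.$$

Take $\eta\le\mu^2/2$ and a union bound over transcripts, workers and positions. W.o.p., if all outputs are correct, at most $pk\mu^2n\le\Delta n$ paths are of this second kind. ∎

## 4 One Cycle or Two

An algorithm with a one-bit answer need not assemble any path, so Theorem 3.3 does not apply to it. We show that a light protocol cannot even count paths modulo 3, and then encode this count in a graph.

### 4.1 Counting Modulo Three

Let $n$ be even. Let $A$ and $A'$ be the copies of $[n/2]$ in layers $0$ and $k$. Let $Z$ be the number of paths from $A$ to $A'$, and let $\omega$ be a primitive cube root of unity.

**Theorem 4.1.** *Let $k=4\cdot3^{r-1}+1$. There is an $\eta>0$ such that, for every $r$-round protocol with at most $n^{\eta n}$ transcripts and every function $\chi$ from transcripts to $[0,1]$ that vanishes on those that are not $\mu$-light,*

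$$\big|\mathbf E[\chi(\Pi)\,\omega^Z]\big|\le18\Delta+o(1).$$

*The term $o(1)$ is uniform over protocols and functions $\chi$.*

*Proof.* Put $i=d_r+1$ and $j=k-d_r$, so that $j-i=\ell_r$. Put $\delta=\Delta/(17M^2)$. We use the classes at positions $i$ and $j$ given by histories up to round $r$, decomposed with $\gamma=\delta/64$. Primes mark objects at position $j$. Let $F$ be the image of $A$ in layer $i-1$, and let $G$ be the preimage of $A'$ in layer $j$.

Suppose the input lies in a piece for a class at position $i$. A part of its cell is *balanced* if

$$\alpha_m=|F\cap P_m|/|P_m|\in[1/4,3/4].$$

At position $j$, use $\alpha'_m=|G\cap Q'_m|/|Q'_m|$ instead. A path is *balanced* if it passes through balanced parts at both positions.

*Step 1: most paths are balanced.* All claims in this step and the next hold w.o.p., provided the transcript is light. In particular, the input lies in a piece for every class.

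Fix a history $\theta=(U_1,\dots,U_r)$ at position $i$ and an index set $\Lambda$. Pull $P_\Lambda=\bigcup_{m\in\Lambda}P_m$ back to layer $b=i-\ell_{r-1}=d_{r-1}+1$. By Lemma 3.4(a), the result is a right test of type $(b,r-1,U_{r-1})$. The set $A$ is a left test of type $(0,0,\emptyset)$, and $b>d_0+d_{r-1}$.

Every $r$-tame path from $A$ through $P_\Lambda$ links these tests. Indeed, the workers in $U_{r-1}$ hold its tuple at position $i$ after round $r-1$, so they hold none of its tuples at positions up to $b$. By Lemma 3.5 there are at most $|P_\Lambda|/2+\delta n$ such paths, simultaneously for all $\theta$ and $\Lambda$.

For each $\theta$ choose $\Lambda=\{m:\alpha_m>3/4\}$, and let $T$ be the total size of the resulting sets $P_\Lambda$. At least $3T/4$ paths from $A$ pass through them. With Proposition 3.6 this gives

$$3T/4\le T/2+M\delta n+\Delta n,$$

so $T\le4(\Delta+M\delta)n$.

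The complement of $A$ gives the same bound for parts with $\alpha_m<1/4$. Position $j$ is symmetric. Hence at least $(1-17\Delta-16M\delta)n$ paths are both $r$-tame and balanced.

*Step 2: most pairs of classes are rich.* Call a pair of histories $(\theta,\theta')$ at positions $i,j$ *rich* if $U_{r-1}\cap U'_{r-1}=\emptyset$, the input lies in a piece for both classes, and at least $\delta n$ balanced paths pass through both.

Give the pair the weight $w(\theta,\theta')=|C_\theta||D'_{\theta'}|/n^2$. The weights sum to 1 and depend only on the transcript.

Let $g(\theta,\theta')$ be the fraction of paths that are $r$-tame, balanced, and pass through both classes. If $g\ge\delta$ then the pair is rich, because the existence of one such path forces $U_{r-1}\cap U'_{r-1}=\emptyset$.

The sets $C_\theta$ and $D'_{\theta'}$ are tests of types $(i-1,r,\emptyset)$ and $(j,r,\emptyset)$, and $j-(i-1)>2d_r$. Lemma 3.5 gives $g\le w+\delta$. Therefore

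$$\sum_{\text{rich}}w\ \ge\ \sum_{\text{all pairs}}(g-\delta)\ \ge\ 1-17\Delta-16M\delta-M^2\delta\ \ge\ 1-18\Delta.\tag{4}$$

*Step 3: a rich pair makes $Z$ unpredictable.* Fix a pair with $U_{r-1}\cap U'_{r-1}=\emptyset$. By Lemma 3.4(b), the inputs that lie in pieces for both classes are partitioned into rectangles $Y\times Y'$. On a rectangle, the two rewirings $\varphi\in Y$ and $\varphi'\in Y'$ are independent and uniform.

The transcript, the sets $F$ and $G$, the parts, and the bijection $\rho=\pi_{j-1}\circ\dots\circ\pi_{i+1}$ are constant on the rectangle. Hence so is richness of the pair.

For $y$ in layer $i$, put

$$\xi_y=\mathbf 1[y\in\pi_i(F)],\qquad\zeta_y=\mathbf 1[\pi_j(\rho(y))\in G].$$

Then $Z=\sum_y\xi_y\zeta_y$. On the rectangle, $\xi$ depends only on $\varphi$, and $\zeta$ only on $\varphi'$.

Let $\nu=\prod_y\nu_y$ be the product measure on $\{0,1\}^n$ in which coordinate $y\in Q_m$ has mean $\alpha_m$, and each coordinate outside $D_\theta$ takes the constant value of $\xi_y$. If $\varphi$ were uniform in its cell, the law of $\xi$ would be $\nu$ conditioned on having exactly $\alpha_m|Q_m|$ ones in each $Q_m$.

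A binomial variable with integer mean has its mode there. So the conditioning event has probability at least $(n+1)^{-\sqrt n}$. Since $Y$ is spread, the actual law of $\xi$ has a density $f$ with respect to $\nu$ satisfying

$$0\le f\le K:=2^{\gamma n}(n+1)^{\sqrt n}.$$

In the same way, $\zeta$ has a density $f'\le K$ with respect to a product measure $\nu'$. Under $\nu'$, coordinate $y$ has mean $\alpha'_m$ when $\rho(y)\in P'_m$.

Let $H_y$ be the $2\times2$ matrix with entries $\sqrt{\nu_y(a)\nu'_y(b)}\,\omega^{ab}$ for $a,b\in\{0,1\}$. Operator norms multiply under tensor products, so

$$\big|\mathbf E[\omega^Z\mid Y\times Y']\big|=\Big|\mathbf E_{\nu\times\nu'}\Big[f(\xi)f'(\zeta)\prod_y\omega^{\xi_y\zeta_y}\Big]\Big|\le K^2\prod_y\|H_y\|.$$

The squares of the two singular values of $H_y$ sum to 1, so $\|H_y\|\le1$. If $y$ lies on a balanced path through both classes, then

$$|\det H_y|\ge|\omega-1|\cdot\tfrac3{16}=\tfrac{3\sqrt3}{16}.$$

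The smaller singular value is at least $|\det H_y|$. Hence $\|H_y\|^2\le1-27/256<2^{-1/8}$.

A rich rectangle has at least $\delta n$ such coordinates. On it,

$$\big|\mathbf E[\omega^Z\mid Y\times Y']\big|\le K^2\,2^{-\delta n/16}=2^{-\delta n/32+o(n)}.\tag{5}$$

*Conclusion.* Write

$$\mathbf E[\chi\,\omega^Z]=\sum_{\theta,\theta'}\mathbf E[\chi\,w(\theta,\theta')\,\omega^Z],$$

and split each term according to whether its pair is rich. Both $\chi$ and $w$ are constant on rectangles, so (5) bounds the rich contributions by $o(1)$. By (4), the others total at most $18\Delta+o(1)$ in absolute value. ∎

### 4.2 Proof of Theorem 1.3

Suppose an algorithm uses $r$ rounds. Put $r'=r+2$ and $k=4\cdot3^{r'-1}+1$. Let $n$ be the largest even integer with $16(k+1)n\le N$.

*The graph.* Define permutations of $\{1,2,3\}$ as follows. Let $a_x=(1\,2)$ for $x\in A$ and $b_y=(2\,3)$ for $y\in A'$. Let all other $a_x$ and $b_y$ be the identity. Then $(a_xb_y)^2$ is a fixed 3-cycle $\sigma$ if $x\in A$ and $y\in A'$, and is the identity otherwise.

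Take vertices $(j,x,m,z)$ with $0\le j\le k$, $x\in[n]$, $m\in[4]$ and $z\in[3]$. Each tuple $(x,y)$ at position $j$ contributes the twelve edges joining $(j-1,x,m,z)$ to $(j,y,m,z)$. Add the following fixed edges, for all $x,y,z$:

$$\begin{aligned}
(k,y,1,z)&\sim(k,y,2,b_yz), & (0,x,2,z)&\sim(0,x,3,a_xz),\\
(k,y,3,z)&\sim(k,y,4,b_yz), & (0,x,4,z)&\sim(0,x+1,1,a_xz)\quad(x<n).
\end{aligned}$$

The graph so far consists of three strands, each with $4n(k+1)$ vertices. For $x=1,\dots,n$ in turn, a strand travels forwards and backwards twice along the path from $x$ to its endpoint $y$. In doing so it applies $(a_xb_y)^2$ to $z$. This also holds for $x=n$, since $a_n$ is the identity.

Write $u_z=(0,1,1,z)$ and $v_z=(0,n,4,z)$. The strands join $u_z$ to $v_{\sigma^Z(z)}$. Add the edges $u_1u_2$ and $v_1v_2$, and join $u_3$ to $v_3$ through $4n(k+1)$ new vertices. Use half of the remaining $N-16(k+1)n$ vertices to subdivide $u_1u_2$, and the other half to lengthen the new path.

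If $3\mid Z$, the result is two cycles of length $N/2$. Otherwise it is a single cycle of length $N$.

*The protocol.* This graph is a derived input. Deal the names of its edges evenly among the workers by a fixed rule, and fix the algorithm's random bits. In a first round, the input servers supply the workers with their edges. Then run the algorithm, and in a last round post its outputs. Lemma 2.2 turns this into an $r'$-round protocol.

Call the $k$ edges that form one copy of a path of $L_k$ a *run*. A connected set of edges contains at most two incomplete runs. The tuples underlying a complete run are free, since the sender holds their whole path. So a message of cost $m$ charges at most $2km$ tuples.

Since $N=O(kn)$, executions within the load bound are $\mu$-light for some $\mu=O(crk^2/p^{1-\varepsilon})$. Hence

$$\Delta=r'pk^2\mu^2=O(c^2k^7p^{2\varepsilon-1}),$$

with an absolute implied constant. Thus $\Delta\le10^{-3}$ whenever $r\le\frac{1-2\varepsilon}7\log_3p-O_c(1)$.

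*The contradiction.* Assume $\Delta\le10^{-3}$, and take $\eta$ small enough for Theorem 4.1 to apply. Let $\chi$ indicate that the transcript is light and that the algorithm answers "two cycles". We have

$$\mathbf 1[3\mid Z]-\tfrac13=\tfrac23\,\mathrm{Re}\,\omega^Z.$$

Apply Theorem 4.1 and average over the random bits. For large $N$,

$$\mathbf E\big[\chi\cdot(\mathbf 1[3\mid Z]-\tfrac13)\big]\le0.013.$$

The same theorem, applied to the silent protocol with $\chi\equiv1$, gives $P:=\Pr[3\mid Z]\ge0.32$. But error at most $1/3$ on every input implies

$$\mathbf E\big[\chi\cdot(\mathbf 1[3\mid Z]-\tfrac13)\big]\ge\tfrac49P-\tfrac19(1-P)>0.06.$$

This contradiction proves (a).

For (b), first apply Lemma 2.1 to reduce to a constant number $p_0$ of workers. The name of an edge can be read from the edge, so the placement meets the hypothesis of that lemma. Each merged worker starts with at most $4N/p_0$ edges, and the estimate for $\mu$ holds with $p_0$ in place of $p$. Choose $p_0$ so that $\Delta\le10^{-3}$, and then choose $\eta$ small enough. ∎

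## 5 Conclusion

With indivisible tuples and $o(n\log n)$ control bits, a logarithmic tradeoff between rounds and query diameter holds without any rule on routing, for $\varepsilon<1/2$ and in the stated ranges of $p$. Its base is 3, and the method extends to the decision between one cycle and two. For every $\varepsilon<1$, the base $k_\varepsilon$ of the tuple-based model can be improved to $k_\varepsilon+1$ in the standard MPC model once $n$ is large enough in terms of $p$.

Three questions remain open. The first is whether $k_\varepsilon+1$ is optimal for $\varepsilon\ge1/2$. There, every two tuples of a path can be brought together on some worker, so our notion of tameness no longer applies. The second is whether the base returns to 2 for $\varepsilon=0$ when control bits are private and $p$ is much larger than $\log n$. The third is whether coding the tuples themselves can save further rounds.
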